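\documentclass{llncs}

\usepackage{amssymb,amsmath}
\usepackage{array}
\usepackage{cite}

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pic}{p_{\mathrm{IC}}}
\newcommand{\pisc}{p_{\mathrm{ISC}}}

\begin{document}
\title{\large \bf Collusion-proofness of the Borda rule with many candidates: limit laws under impartial culture and impartial scores culture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Dey and Narahari proved that, under impartial culture (IC), a Borda election with a fixed number $n$ of voters is almost always manipulable by a new voter as the number $m$ of candidates grows. They left the question open for the impartial scores culture (ISC), in which all attainable score vectors are equally likely. We settle that question and remove the restriction on $n$ in both cultures. As $m\to\infty$, we determine the probability that a profile is collusion-proof against $c$ new voters, up to an additive error that vanishes uniformly in $n$ and $c$. Under ISC it is $\Phi(cm/n)$, where $\Phi$ is given by an explicit series and equals the Bessel function $J_0(\sqrt{2t})$ for $0\le t\le1$. Under IC it is $e^{-c\theta}$, where $\theta$ solves an explicit equation in $(\ln m)/n$. Thus, as $m\to\infty$, almost all profiles are manipulable exactly when $n=o(cm)$ under ISC, and exactly when $n=o(c^2\ln m)$ under IC.
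\end{abstract}

\section{Introduction}
A group of agents that has to select one of many options usually does so by voting. The options may far outnumber the agents, as when a panel ranks applicants or a few search engines rank web pages. The Borda rule is a standard choice in such settings.

By the theorem of Gibbard and Satterthwaite \cite{gibbard,satterthwaite}, the Borda rule with three or more candidates sometimes rewards a false report. It is therefore natural to ask how often this happens. The question is well understood when the number $m$ of candidates is fixed and the number $n$ of voters grows. Pritchard and Wilson \cite{pw} found the limit law of the smallest manipulating coalition for positional rules under impartial culture (IC). Mossel, Procaccia and R\'acz \cite{mpr} showed that the transition at coalition size $\sqrt n$ is smooth for a wide class of rules, and Xia \cite{xia} treated more general distributions.

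The computational barrier to manipulation belongs to the opposite regime. Borda manipulation by two new voters is NP-hard \cite{betzler,davies}, but only when $m$ is unbounded. This led Dey and Narahari \cite{dn} to fix $n$ and let $m$ grow. Their main theorem \cite[Theorem 6]{dn}, which is the closest earlier result to ours, says that the probability of a strategy-proof Borda profile then tends to zero under IC. They also introduced the impartial scores culture (ISC), the uniform distribution on attainable score vectors. They left the Borda rule under ISC open,\footnote{Table 1 of \cite{dn} has a negative entry for Borda under ISC with one manipulator. No proof of it is given, and the text describes the ISC case as unresolved.} and conjectured that the two cultures always give the same asymptotic verdict.

The difficulty with ISC is that the set being sampled is complicated. Already for two voters it is NP-complete to decide whether a vector is a Borda score vector \cite{yhl}. The attainable Borda \emph{rankings} were determined only recently, by Karpov and Karabekyan \cite{kk}. We know of no later work that resolves the ISC question.

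\subsection*{Contributions}
We study the probability that a Borda profile is collusion-proof against $c$ new voters as $m\to\infty$. Both $n$ and $c$ may depend on $m$ in any way.
\begin{itemize}
\item Under ISC, this probability is at most $e^{-m/(4n)}$ if $m$ is large and $n\le m^{1/4}$ (Theorem~\ref{thm:few}). This answers the open question of \cite{dn}.
\item Under ISC, it equals $\Phi(cm/n)+o(1)$ uniformly in $n$ and $c$, for an explicit function $\Phi$ (Theorem~\ref{thm:isc}). When $n\ge cm$ this is $J_0(\sqrt{2cm/n})+o(1)$.
\item Under IC, it equals $e^{-c\,\theta((\ln m)/n)}+o(1)$ uniformly in $n$ and $c$, with $\theta$ defined by \eqref{eq:theta} (Theorem~\ref{thm:ic}). The case of fixed $n$ and $c=1$ is the theorem of \cite{dn}.
\item The two cultures agree on the Borda rule for fixed $n$, as conjectured. When $n$ and $c$ may grow with $m$, they can disagree in either direction (Corollary~\ref{cor}).
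\end{itemize}
Table~\ref{tab} collects these results.

\begin{table}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}\hline
Culture & Fixed $n$, in \cite{dn} & All $n,c$, up to $o(1)$ & Tends to $0$ iff & Tends to $1$ iff\\\hline
IC & tends to $0$ & $e^{-c\,\theta((\ln m)/n)}$ & $n=o(c^2\ln m)$ & $n=\omega(c^2\ln m)$\\\hline
ISC & open & $\Phi(cm/n)$ & $n=o(cm)$ & $n=\omega(cm)$\\\hline
\end{tabular}
\smallskip
\caption{Probability that a Borda profile is $c$-collusion-proof as $m\to\infty$}\label{tab}
\end{table}

\section{Preliminaries and New Definitions}
The set of candidates is $[m]=\{1,\dots,m\}$, with $m\ge4$. Each of $n\ge1$ voters submits a linear order, which gives $m-i$ points to the candidate in position $i$. The vector $x$ of total points is the \emph{scoring profile}, and $S^n([m])$ is the set of all scoring profiles. Equivalently, $S^n([m])$ consists of the sums of $n$ rearrangements of $(0,1,\dots,m-1)$. The Borda rule elects a candidate of maximum score, chosen by an arbitrary tie-breaking rule. The \emph{margin} $G(x)$ of a vector $x$ is its largest coordinate minus its second largest, counted with multiplicity.

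Under IC the votes are independent and uniform. Under ISC the scoring profile is uniform on $S^n([m])$.

The \emph{permutohedron} of a vector is the convex hull of its rearrangements. By Rado's theorem \cite{moa}, the permutohedron of $a_1\le\dots\le a_m$ consists of the rearrangements of all $y_1\le\dots\le y_m$ with
\begin{equation}\label{eq:rado}
y_1+\dots+y_k\ge a_1+\dots+a_k\quad(1\le k\le m),\quad\text{with equality for }k=m.
\end{equation}
We write $P_m$ for the permutohedron of $(0,1,\dots,m-1)$. Let $e_1,\dots,e_m$ be the unit vectors. Then $P_m$ is the Minkowski sum of the segments $[e_i,e_j]$, $i<j$ \cite{postnikov}. Clearly $S^n([m])\subseteq nP_m\cap\mathbb Z^m$.

\subsection{Collusion-proofness and Strategy-proofness}
\begin{definition}[\cite{dn}]
A profile is \emph{$c$-collusion-proof} if, whatever the preferences of $c$ new voters are, each of them weakly prefers the outcome when all of them vote truthfully to the outcome under any other joint report. It is \emph{strategy-proof} if this holds for $c=1$.
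\end{definition}
This property depends only on the scoring profile, and a profile without it is called \emph{manipulable}. We denote the probability of $c$-collusion-proofness in the two cultures by $\pic(n,m,c)$ and $\pisc(n,m,c)$. In \cite{dn}, a rule is \emph{asymptotically $c$-collusion-proof on candidates} if this probability tends to $1$ as $m\to\infty$, for every sufficiently large fixed $n$.

\begin{definition}
A candidate $i$ is a \emph{leader} in $x$ if $x_i\ge\max_jx_j-1$. A scoring profile with $k$ leaders is \emph{separated} if every other candidate has score at most $\max_jx_j-(m-k)$.
\end{definition}

\subsection{The Limit Functions}
Let $\Lambda(\theta)=\ln\frac{\sinh(\theta/2)}{\theta/2}$, the logarithm of the moment generating function of a uniform variable on $[-\frac12,\frac12]$. For $\lambda>0$, let $\theta(\lambda)$ be the positive solution of
\begin{equation}\label{eq:theta}
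\theta\Lambda'(\theta)-\Lambda(\theta)=\lambda .
\end{equation}
The left side increases strictly from $0$ to $\infty$ and is asymptotic to $\theta^2/24$ at $0$. So $\theta(\lambda)$ is continuous, increasing and unbounded, and $\theta(\lambda)\sim\sqrt{24\lambda}$ as $\lambda\to0$.

Next put $w(s)=s^{s-2}e^{-s}/s!$ for $s\in\mathbb N^+$. Then $\sum_sw(s)=\frac12$, the value at $1/e$ of the exponential generating function of labeled trees. For $\mathbf s\in(\mathbb N^+)^j$ let
\[
D_k(\mathbf s)=\{y\in\mathbb R^j:\ 0\le y_i\le s_i\text{ for all }i,\ y_1+\dots+y_j\le k\}.
\]
For nonnegative $z=(z_1,\dots,z_K)$ define
\begin{equation}\label{eq:W}
W(z)=1+\sum_{j\ge1}\frac1{j!}\sum_{\mathbf s\in(\mathbb N^+)^j}w(s_1)\cdots w(s_j)\,\mathrm{Vol}_j\Big(\sum_{k=1}^Kz_kD_k(\mathbf s)\Big).
\end{equation}
By Minkowski's theorem on mixed volumes, each volume here is a polynomial in $z$ with nonnegative coefficients. It is at most $(\sum_kkz_k)^j/j!$. Hence \eqref{eq:W} is a power series that converges on all of $\mathbb C^K$, and we use it to define $W$ there. Appending zeros to $z$ does not change $W(z)$.

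\begin{definition}\label{def:phi}
For $t\ge0$ let $g_t(0)=0$ and $g_t(k)=\max\{kt,\binom k2+t\}$ for $k\ge1$. Put
\[
z_k(t)=g_t(k+1)-2g_t(k)+g_t(k-1)-1\qquad(k\ge1),
\]
which vanishes for $k\ge2t+2$. We define $\Phi(t)=W(z(t))$.
\end{definition}
We write $J_0(u)=\sum_{j\ge0}(-u^2/4)^j/(j!)^2$ for the Bessel function of order zero.

\section{Results}
We first reduce collusion-proofness to conditions on the scores, and then treat each culture in turn. The theorems are proved in this section. The proposition and the lemmas are proved in the appendix.

\begin{proposition}\label{prop}
Let $x\in S^n([m])$ and $c\ge1$.
\begin{enumerate}
\item If $G(x)>c(m-1)$, then $x$ is $c$-collusion-proof.
\item If $x$ is $c$-collusion-proof, then $x$ is separated, and either $G(x)\ge c(m-1)$ or $G(x)\le1$.
\end{enumerate}
\end{proposition}
We use this in place of \cite[Proposition 6]{dn}, whose list omits some strategy-proof profiles, such as two tied candidates far ahead of all others. The proof does not depend on how ties are broken, so it covers tie-breaking for or against the manipulators. In either culture, the probability $p$ of $c$-collusion-proofness satisfies
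\begin{equation}\label{eq:sandwich}
\Pr[G>c(m-1)]\ \le\ p\ \le\ \Pr[G\ge c(m-1)]+\Pr[G\le1].
\end{equation}

\begin{remark}\label{rem}
One may prefer to call a profile manipulable only if some group of at most $c$ new voters with a common preference can strictly gain. The appendix shows that Proposition~\ref{prop} holds for this notion too. All our results therefore hold for it unchanged.
\end{remark}

\subsection{Impartial Scores Culture with Few Voters}
Here we compare two counts. The first is an upper bound on the number of separated profiles.

\begin{lemma}\label{lem:sep}
Let $n\ge2$ and $q=n-1$. At most $e^{2e}\,nm\,(qm)^m$ members of $S^n([m])$ are separated.
\end{lemma}

The second is a lower bound on the number of all scoring profiles. It needs no description of $S^n([m])$, and it comes from elections in which all voters but one cast the same vote.

\begin{lemma}\label{lem:count}
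Let $n\ge2$ and $q=n-1$. Then
\[
|S^n([m])|\ge(qm)^m\exp\Big(\frac m{3q}-q-6\sqrt{qm}\Big).
\]
\end{lemma}

\begin{theorem}\label{thm:few}
There is an absolute constant $m_0$ such that, for all $m\ge m_0$, $1\le n\le m^{1/4}$ and $c\ge1$,
\[
\pisc(n,m,c)\le e^{-m/(4n)}.
\]
\end{theorem}
\begin{proof}
By Proposition~\ref{prop} it suffices to bound the fraction of separated profiles. If $n=1$, there are two leaders and the next candidate trails the maximum by $2$. So no profile is separated once $m\ge5$. If $n\ge2$, Lemmas~\ref{lem:sep} and~\ref{lem:count} bound the fraction by
\[
e^{2e}nm\exp\Big(-\frac m{3q}+q+6\sqrt{qm}\Big)\le\exp\Big(-\frac m{3n}+O(m^{5/8})\Big).
\]
The claim follows because $\frac m{3n}-\frac m{4n}\ge m^{3/4}/12$. \qed
\end{proof}
In particular, under ISC the Borda rule is not asymptotically $c$-collusion-proof on candidates for any $c\ge1$.

\subsection{Impartial Scores Culture with Any Number of Voters}
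For larger $n$ we pass from counting to volumes. The next lemma makes this possible.

\begin{lemma}\label{lem:lattice}
If $n\ge11\ln m+10$, then $S^n([m])=nP_m\cap\mathbb Z^m$.
\end{lemma}

The function $\Phi$ describes the margin in the resulting continuous problem.

\begin{lemma}\label{lem:phi}
Let $Y_m$ be uniform on $P_m$. Then $\Pr[G(Y_m)\ge t]\to\Phi(t)$ as $m\to\infty$, for every $t\ge0$. The function $\Phi$ is continuous and decreasing, it satisfies $0<\Phi(t)\le e^{-t/2}$, and $\Phi(t)=J_0(\sqrt{2t})$ for $0\le t\le1$.
\end{lemma}

\begin{theorem}\label{thm:isc}
For the Borda rule under ISC,
\[
\lim_{m\to\infty}\ \sup_{n,c\ge1}\ \Big|\pisc(n,m,c)-\Phi\Big(\frac{cm}n\Big)\Big|=0 .
\]
\end{theorem}
\begin{proof}
For $n\le m^{1/4}$ both terms tend to zero uniformly, by Theorem~\ref{thm:few} and Lemma~\ref{lem:phi}. So consider any sequence $n=n(m)>m^{1/4}$. For large $m$, Lemma~\ref{lem:lattice} shows that the scoring profile $X$ is a uniform integer point of $nP_m$.

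We use the decomposition of a Minkowski sum of segments into half-open parallelepipeds, due to Shephard and Stanley \cite[Chapter 9]{br}. It expresses $nP_m$ as a disjoint union, over all forests $F$ on the vertex set $[m]$, of the sets
\[
\Big\{v_F+\sum_{ij\in F}\xi_{ij}(e_i-e_j):\ 0<\xi_{ij}\le n\Big\}.
\]
Here $v_F\in\mathbb Z^m$ and the edges of $F$ are suitably oriented. A point of this set is integral exactly when all $\xi_{ij}$ are, as one sees by removing leaves. So a forest with $\ell$ edges contributes $n^\ell$ integer points. There are $m^{m-2}$ spanning trees, and R\'enyi \cite{renyi} proved that
\begin{equation}\label{eq:renyi}
\#\{\text{forests on }[m]\}=(\sqrt e+o(1))\,m^{m-2}.
\end{equation}
Hence the spanning trees account for all but a fraction $O(1/n)$ of the integer points.

Choose a uniform spanning tree $F$ and independent uniform $\xi_{ij}\in(0,n]$, and let $Y$ be the resulting point. The pieces indexed by spanning trees have equal volumes and the others have volume zero. So $Y/n$ is uniform on $P_m$. Rounding every $\xi_{ij}$ up gives an integer point $X'$ whose law is within $O(1/n)$ of that of $X$ in total variation.

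We have $|X'_i-Y_i|\le\deg_F(i)$. By the Pr\"ufer code, $\deg_F(i)-1$ is binomial with parameters $m-2$ and $1/m$. The maximum degree therefore exceeds $d=\lceil\ln m\rceil$ with probability at most $m/d!=o(1)$. Since $d=o(n)$, it follows that $(G(X')-G(Y))/n\to0$ in probability.

By Lemma~\ref{lem:phi}, $G(X)/n$ converges in distribution to the law on $[0,\infty)$ with tail $\Phi$. This law has no atoms, so the distribution functions converge uniformly and $\Pr[G(X)\le1]\to0$. Now \eqref{eq:sandwich} gives $\pisc=\Phi(c(m-1)/n)+o(1)$ uniformly in $c$. Finally, $\sup_{t\ge0}|\Phi(t(1-1/m))-\Phi(t)|\to0$, because $\Phi$ is continuous and vanishes at infinity. \qed
\end{proof}
For example, when $n=m\to\infty$, the fraction of strategy-proof scoring profiles tends to $J_0(\sqrt2)=0.559\ldots$

\subsection{Impartial Culture}
\begin{theorem}\label{thm:ic}
For the Borda rule under IC,
\[
\lim_{m\to\infty}\ \sup_{n,c\ge1}\ \Big|\pic(n,m,c)-\exp\Big(-c\,\theta\Big(\frac{\ln m}n\Big)\Big)\Big|=0 .
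\]
\end{theorem}
\begin{proof}
Take any sequence of triples $(n,m,c)$ with $m\to\infty$, and write $\lambda=(\ln m)/n$ and $\theta=\theta(\lambda)$. Passing to a subsequence, we may assume that $\lambda\to\lambda_0\in[0,\infty]$.

We generate the votes in the usual way (see, e.g., \cite{sauermann}). Voter $v$ ranks the candidates by independent uniform utilities $U_{vi}\in[-\frac12,\frac12]$. Let $T_i=\sum_vU_{vi}$, and let $X_i$ be the Borda score of $i$. Given $(U_{vi})_v$, this score is a sum of $n(m-1)$ independent indicators, and its mean is $(m-1)(T_i+n/2)$. By Hoeffding's inequality and a union bound, with probability at least $1-2/m$,
\begin{equation}\label{eq:hoeffding}
\max_i\Big|\frac{X_i}{m-1}-\frac n2-T_i\Big|\le\delta:=\sqrt{\frac{n\ln m}{m-1}}.
\end{equation}
The $T_i$ are independent and have a common density, which is even and log-concave. Hence $R(y)=-\ln\Pr[T_1>y]$ is convex, increasing and differentiable on $(-n/2,n/2)$. The variables $R(T_i)$ are independent standard exponentials. Let $T_{(1)}>T_{(2)}$ be the two largest $T_i$. Then $R(T_{(1)})-R(T_{(2)})$ is standard exponential, and $R(T_{(j)})/\ln m\to1$ in probability for $j=1,2$.

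\smallskip\noindent\emph{Case I: $\lambda_0<\infty$.}
Here $n\to\infty$. We exhibit a scale $b$, a point $y_0$, and a smooth strictly increasing function $\psi$ such that
\begin{equation}\label{eq:scale}
\frac{R(by)}{\ln m}\to\psi(y)\ \text{ for $y$ near $y_0$},\qquad\psi(y_0)=1,\qquad\frac{\psi'(y_0)\ln m}b\sim\theta .
\end{equation}
If $\lambda_0>0$, Cram\'er's theorem \cite[Theorem 2.2.3]{dz} gives $R(ny)/n\to\Lambda^*(y)$ for $0<y<\frac12$, where $\Lambda^*$ is the Legendre transform of $\Lambda$. Take $b=n$, $\psi=\Lambda^*/\lambda_0$ and $y_0=\Lambda'(\theta(\lambda_0))$. Then $\Lambda^*(y_0)=\lambda_0$ by \eqref{eq:theta}, and $(\Lambda^*)'(y_0)=\theta(\lambda_0)$. So \eqref{eq:scale} holds.

If $\lambda_0=0$, take $b=\sqrt{n\ln m}$, so that $\sqrt n=o(b)$ and $b=o(n)$. The utilities have variance $1/12$, and the moderate deviation principle \cite[Theorem 3.7.1]{dz} gives $R(by)/\ln m\to6y^2$ for $y>0$. With $\psi(y)=6y^2$ and $y_0=1/\sqrt6$ we get $\psi'(y_0)(\ln m)/b=\sqrt{24\lambda}\sim\theta$. So \eqref{eq:scale} holds again.

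By \eqref{eq:scale}, both $T_{(1)}/b$ and $T_{(2)}/b$ tend to $y_0$ in probability. When differentiable convex functions converge to a differentiable limit on an open interval, their derivatives converge locally uniformly. The mean value theorem therefore gives
\[
\frac{R(T_{(1)})-R(T_{(2)})}{\theta\,(T_{(1)}-T_{(2)})}\to1\quad\text{in probability}.
\]
Also $\theta=O(\sqrt\lambda)$, so $\theta\delta=O((\ln m)/\sqrt m)\to0$. By \eqref{eq:hoeffding}, $\theta G(X)/(m-1)$ converges in distribution to a standard exponential. The distribution functions converge uniformly, and $\Pr[G(X)\le1]\to0$ because $\theta/(m-1)\to0$. Now \eqref{eq:sandwich} gives $\pic=e^{-c\theta}+o(1)$.

\smallskip\noindent\emph{Case II: $\lambda_0=\infty$.}
Here $e^{-c\theta}\to0$ and $\delta\to0$. By Proposition~\ref{prop} it suffices to show that $X$ is separated with probability $o(1)$.

Define $y_*$ by $R(y_*)=\ln m$. Since $\Pr[T_1>0.3]\ge\frac12\Pr[U_{11}>0.3]=0.1$, we have $y_*>0.3$ for $m>10$. Convexity and $R(0)=\ln2$ give
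\[
R'(y_*)\ge\frac{\ln m-\ln2}{n/2}\ge\lambda .
\]
It follows that $\Pr[T_{(1)}>y_*+0.05]\le e^{-0.05\lambda}$. The density of $T_1$ at $y_*$ is $R'(y_*)/m$, so the density is at least $\lambda/m$ throughout $[0,y_*]$. A subinterval of length $\ell$ thus misses all the $T_i$ with probability at most $e^{-\ell\lambda}$. Consequently, with probability $1-o(1)$, inequality \eqref{eq:hoeffding} holds, $|T_{(1)}-y_*|\le0.05$, and some $T_i$ lies in $[y_*-0.3,\,y_*-0.2]$.

On this event, for large $m$, candidate $i$ trails the top score by between $0.1m$ and $0.4m$. So $X$ can be separated only if there are at least $0.6m$ leaders. Every leader $j$ has $T_j\ge T_{(1)}-2\delta-1/(m-1)>0$. The number of positive $T_j$ is binomial with parameters $m$ and $\frac12$, so it reaches $0.6m$ with probability $o(1)$. \qed
\end{proof}

\subsection{Comparison of the Two Cultures}
\begin{corollary}\label{cor}
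Let $m\to\infty$, with arbitrary $n=n(m)\ge1$ and $c=c(m)\ge1$.
\begin{enumerate}
\item $\pic\to0$ if and only if $n/(c^2\ln m)\to0$, and $\pic\to1$ if and only if $n/(c^2\ln m)\to\infty$.
\item $\pisc\to0$ if and only if $n/(cm)\to0$, and $\pisc\to1$ if and only if $n/(cm)\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
Put $\lambda=(\ln m)/n$. On a subsequence where $\lambda$ is bounded, $c\,\theta(\lambda)$ is within constant factors of $c\sqrt\lambda$. On a subsequence where $\lambda\to\infty$, both quantities tend to infinity. So the first item follows from Theorem~\ref{thm:ic}. The second follows from Theorem~\ref{thm:isc}, since $\Phi$ is continuous, $\Phi(0)=1$ and $0<\Phi(t)\le e^{-t/2}$. \qed
\end{proof}
For $c=1$ and $n=\lceil\sqrt m\rceil$ we get $\pic\to1$ and $\pisc\to0$. For $c=m^2$ and $n=m^4$ the two limits are interchanged.

\section{Discussion and Future Work}
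With many candidates, the number of voters needed to protect the Borda rule from one manipulator is of order $\ln m$ under IC and of order $m$ under ISC. For fixed $n$ our results confirm, for this rule, the conjecture of \cite{dn} that the two cultures agree on candidates. The examples after Corollary~\ref{cor} do not refute that conjecture, because $n$ and $m$ grow together in them. They show that it cannot be extended to joint limits.

The conjecture for general scoring rules is not addressed here. It would also be interesting to find the exact decay rate of $\Phi$, a closed form for it beyond $t=1$, and the best exponent in Theorem~\ref{thm:few}.

\newpage
\appendix
\section{Appendix}

\subsection*{Proof of Proposition~\ref{prop} and Remark~\ref{rem}}
The new voters change a difference of two scores by at most $c(m-1)$. This proves the first item, for both notions of manipulation.

Let $a$ and $b$ be distinct candidates with the largest and the second largest score. Suppose that $c\ge2$ and $G(x)<c(m-1)$. The coalition can make $a$ the unique winner by ranking it first. It can also make $b$ the unique winner by ranking $b$ first and $a$ last. If one member likes $a$ best and another likes $b$ best, one of the two prefers a deviation to the truthful outcome. So for $c\ge2$ a $c$-collusion-proof profile has $G(x)\ge c(m-1)$. It then has one leader and is separated.

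Now let $c=1$, and suppose that $x$ has $k$ leaders and is not separated. A non-leader $u$ of largest score satisfies $2\le x_a-x_u<m-k$. If a voter with preference $u\succ a\succ\cdots$ is truthful, then $u$ stays strictly behind $a$. Suppose instead that she ranks $u$ first and the leaders last. Then $u$ reaches $x_u+m-1>x_a+k-1$, which beats every leader, and $u$ also beats every other non-leader. So $x$ is manipulable. Thus strategy-proof profiles are separated. A separated profile has $G(x)\ge m-1$ if $k=1$, and $G(x)\le1$ if $k\ge2$. This proves the second item.

For Remark~\ref{rem}, suppose that no group of at most $c$ new voters with a common preference can gain. Then $x$ is strategy-proof, hence separated. If $2\le G(x)<c(m-1)$, put $c'=\min\{c,G(x)-1\}$. Since $m\ge4$, we have $c'<G(x)<c'(m-1)$. A group of $c'$ voters with preference $b\succ a\succ\cdots$ fails to elect $b$ by voting truthfully, but elects $b$ by moving $a$ to the last place. This is a contradiction. \qed

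\subsection*{Proof of Lemma~\ref{lem:sep}}
The top score has at most $nm$ possible values. Given it, there are at most $\binom mk2^k$ ways to choose $k$ leaders and their scores. Every other score is an integer between $0$ and $n(m-1)-(m-k)$, so it has at most $qm+k$ possible values. Since $(qm+k)^{m-k}\le(qm)^{m-k}e^{k/q}$, the number of separated profiles is at most
\[
nm\sum_{k=1}^m\frac{(2m)^k}{k!}(qm)^{m-k}e^{k/q}\le nm\,(qm)^m\sum_{k\ge0}\frac{(2e)^k}{k!}=e^{2e}\,nm\,(qm)^m .
\]
\qed

\subsection*{Proof of Lemma~\ref{lem:count}}
We use Radhakrishnan's random-order entropy method \cite{radha}, in the form applied to Latin transversals by Glebov and Luria \cite{gl}. Entropy $H$ is measured with natural logarithms.

Let $\rho$ and $\sigma$ be independent uniform rearrangements of $(0,\dots,m-1)$. Then $X=q\rho+\sigma$ lies in $S^n([m])$, so
\begin{equation}\label{eq:entropy}
\ln|S^n([m])|\ge H(X)=2\ln m!-H(\rho,\sigma\mid X).
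\end{equation}
An \emph{option} for candidate $k$ is a pair $(a,b)\in\{0,\dots,m-1\}^2$ with $qa+b=X_k$. Grouping options by $j=a-\rho_k$, we find that their expected number is
\begin{align*}
\frac1{m^2}\sum_{|j|\le m/q}(m-|j|)(m-q|j|)&\le1+\frac2{m^2}\int_0^{m/q}(m-s)(m-qs)\,ds\\
&=1+\frac mq\Big(1-\frac1{3q}\Big)=:d .
\end{align*}

Give the candidates independent uniform labels $\tau_k\in[0,1]$, and reveal the pairs $(\rho_k,\sigma_k)$ in decreasing order of label. Let $N_k$ count the options $(a,b)$ for $k$ such that, just before $k$ is revealed, $a$ has not appeared in $\rho$ and $b$ has not appeared in $\sigma$. The set of these options is determined by $X$ and the earlier pairs, and it contains $(\rho_k,\sigma_k)$. Applying the chain rule for each order and averaging gives
\[
H(\rho,\sigma\mid X)\le\sum_k\E\ln N_k .
\]

Write an option for $k$ as $(\rho_i,\sigma_j)$. If $i=j$, then $X_i=X_k$. For $i\ne k$ we have $\Pr[X_i=X_k]\le1/(m-1)$, by conditioning on $\rho$ and $\sigma_k$. So the expected number of options with $i=j$ is at most $2$.

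If $i\ne j$, then $i,j,k$ are distinct, because either coordinate of an option determines the other. Such an option is counted in $N_k$ only if $\tau_i,\tau_j<\tau_k$. Hence $\E[N_k\mid\tau_k=\tau]\le2+d\tau^2$. By Jensen's inequality,
\begin{align*}
\E\ln N_k\le\int_0^1\ln(2+d\tau^2)\,\mathrm d\tau&\le\ln d-2+\int_0^\infty\ln\Big(1+\frac2{d\tau^2}\Big)\mathrm d\tau\\
&=\ln d-2+\pi\sqrt{2/d}.
\end{align*}
Now $\ln d\le\ln\frac mq-\frac1{3q}+\frac qm$. Also $d\ge\frac{2m}{3q}$, so $\pi\sqrt{2/d}\le6\sqrt{q/m}$. Substituting these bounds and $\ln m!\ge m\ln m-m$ into \eqref{eq:entropy} proves the lemma. \qed

\subsection*{Proof of Lemma~\ref{lem:lattice}}
The proof uses a chain of exchanges, in the spirit of Hall \cite{hall}. We find the chain by random sampling and a union bound over cuts, in the spirit of Karger \cite{karger}.

By \eqref{eq:rado} and Muirhead's lemma on integer majorization \cite[Section 5.D]{moa}, every integer point of $nP_m$ is reached from a rearrangement of $n(0,\dots,m-1)$ by repeatedly moving one unit from a coordinate to a strictly smaller one. So it suffices to show that $x\in S^n([m])$ and $x_i>x_j$ imply $x-e_i+e_j\in S^n([m])$.

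Take $n$ \emph{tokens} of each value $0,\dots,m-1$. A vector lies in $S^n([m])$ exactly when it lists the totals in some deal of these tokens with $n$ tokens per candidate. This is \cite[Theorem 2]{davies}, and it holds because a regular bipartite multigraph splits into perfect matchings. Fix a deal for $x$. Since $x_i>x_j$, we can select a token of value $\alpha$ held by $i$ and a token of value $\beta<\alpha$ held by $j$.

Mark every token \emph{up} or \emph{down} by independent fair coins. Form a directed graph on $[m-1]$, with an arc $a\to b$ whenever some candidate holds an up token of value $a-1$ and a down token of value $b$. Call $A\subseteq[m-1]$ \emph{closed} if no arc leaves it.

Fix $A$ such that $A\cup\{0\}$ consists of $K+1\ge2$ maximal runs of consecutive integers. There are at most $m^{2K+1}\le m^{3K}$ such sets. Call a token of value $v$ an \emph{entry} if $v+1\in A$, an \emph{exit} if $v\notin A\cup\{0\}$, and a \emph{gate} if it is both. There are $nK$ gates, and $n(K+1)$ tokens are neither entries nor exits. The set $A$ is closed exactly when no candidate holds both an up entry and a down exit. We bound the probability that a given candidate meets this requirement.
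\begin{itemize}
\item A candidate with $h\ge2$ gates needs them all to have the same mark. This has probability $2^{1-h}\le(3/4)^h$.
\item A candidate with exactly one gate and at least one further entry or exit meets the requirement with probability at most $3/4$.
\item Any other candidate with a gate holds one gate and $n-1$ tokens that are neither entries nor exits. There are at most $n(K+1)/(n-1)\le4K$ such candidates.
\end{itemize}
Different candidates are independent, so $A$ is closed with probability at most $(3/4)^{(n-4)K}$. The hypothesis on $n$ gives $m^3(3/4)^{n-4}\le(3/4)^6<1/5$. Hence the probability that some set with $K\ge1$ is closed is less than $\sum_{K\ge1}5^{-K}=1/4$.

With probability $1/4$, the selected token of $i$ is down and that of $j$ is up. So there is a marking for which this happens and no set with $K\ge1$ is closed. Fix such a marking. The set $A$ of vertices reachable from $\alpha$ is closed, so $A\cup\{0\}$ is a single run and $\beta+1\in A$. Take a path $\alpha=a_0\to\dots\to a_r=\beta+1$ with distinct vertices, where possibly $r=0$.

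The two selected tokens, together with a witnessing pair for each arc, supply one down token of value $a_s$ and one up token of value $a_s-1$ for each $s=0,\dots,r$. These tokens are all distinct, since those with equal marks have different values. For each $s$, exchange the holders of the two tokens supplied for $s$. Each witnessing pair gains one point and loses one point. The selected tokens cost $i$ one point and give $j$ one point. The new deal therefore has totals $x-e_i+e_j$. \qed

\subsection*{Proof of Lemma~\ref{lem:phi}}
For a set on which the sum of the coordinates is constant, let $\vol$ denote its Lebesgue measure after any one coordinate is deleted. A point of $\mathbb R^1$ has volume $1$. Let $\Delta_k=\{y\in[0,1]^m:\sum_iy_i=k\}$. We use two facts from \cite{postnikov}: $\vol P_m=m^{m-2}$, and the permutohedron of $b_1\ge\dots\ge b_m$ is a translate of $\sum_{k<m}(b_k-b_{k+1})\Delta_k$.

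For $K<m$ and $z\in[-1,\infty)^K$, put $z_k=0$ for $k>K$ and
\[
W_m(z)=m^{2-m}\vol\Big(\sum_{k<m}(1+z_k)\Delta_k\Big).
\]
By Minkowski's theorem, $W_m$ is a polynomial with nonnegative coefficients. Write $\Phi_m(t)=\Pr[G(Y_m)\ge t]$.

\smallskip\noindent\emph{Step 1: $\Phi_m(t)=W_m(z(t))$ for fixed $t$ and large $m$.}
The polytope $P_m$ is centrally symmetric, so we may replace $G$ by the difference between the two smallest coordinates. Thus $\Phi_m(t)=m!\,m^{2-m}\vol B_t$, where
\[
B_t=\{y\in P_m:\ y_1+t\le y_2\le\dots\le y_m\}.
\]
By \eqref{eq:rado}, the translate $B_t+te_1$ consists of the nondecreasing vectors with $y_1+\dots+y_k\ge\binom k2+t$ for $1\le k\le m$, with equality for $k=m$. Such a vector has $y_1\ge t$, and hence $y_1+\dots+y_k\ge kt$. We may therefore replace the lower bounds by $g_t(k)$. Note that $g_t(m)=\binom m2+t$ when $m\ge2t$.

The sequence $g_t$ is convex: it is a maximum of two convex sequences for $k\ge1$, and $g_t(0)+g_t(2)\ge2t=2g_t(1)$. So the numbers $a_k=g_t(k)-g_t(k-1)$ are nondecreasing. By \eqref{eq:rado}, $B_t+te_1$ is the set of nondecreasing points in the permutohedron $Q$ of $(a_1,\dots,a_m)$. Hence $m!\vol B_t=\vol Q$. Since $a_{k+1}-a_k=1+z_k(t)$, the polytope $-Q$ is a translate of $\sum_{k<m}(1+z_k(t))\Delta_k$. This proves the claim.

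\smallskip\noindent\emph{Step 2: $W_m\to W$ on $\mathbb C^K$.}
For a forest $F$ on $[m]$, let $p_F$ be the linear map that sums the coordinates within each component. For a compact convex set $B$ with constant coordinate sum,
\[
\vol(B+[e_i,e_j])=\vol B+\vol(p_{\{ij\}}B).
\]
Indeed, after coordinate $j$ is deleted, the segment becomes a unit segment in direction $e_i$. Apply this identity to the segments that make up $P_m$, one at a time. A segment whose two coordinates have already been merged has become a point and adds no volume. We obtain
\begin{equation}\label{eq:forest}
\vol(B+P_m)=\sum_F\vol(p_FB).
\end{equation}

Let $z\ge0$ and $B=\sum_{k\le K}z_k\Delta_k$, so that the left side of \eqref{eq:forest} is $m^{m-2}W_m(z)$. The \emph{type} of $F$ is the multiset $\mathbf s=\{s_1,\dots,s_j\}$ of its component sizes, with one largest component omitted. We compute $\vol(p_FB)$ by deleting the coordinate of that component. The resulting set lies in $\{y\ge0:\sum_iy_i\le L\}$, where $L=\sum_kkz_k$, so $\vol(p_FB)\le e^L$. If the omitted component has at least $K$ vertices, the set is exactly $\sum_kz_kD_k(\mathbf s)$.

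Fix a type $\mathbf s$ with sum $r$, and let $\mathrm{aut}(\mathbf s)$ be the product of the factorials of its multiplicities. For $m>2r$, Cayley's formula shows that the number of forests of this type, divided by $m^{m-2}$, is
\[
\frac{m!\,(m-r)^{m-r-2}}{(m-r)!\,m^{m-2}\,\mathrm{aut}(\mathbf s)}\prod_{i=1}^j\frac{s_i^{s_i-2}}{s_i!}\ \longrightarrow\ \frac{w(s_1)\cdots w(s_j)}{\mathrm{aut}(\mathbf s)}.
\]
Summed over all types, these limits give $\exp(\sum_sw(s))=\sqrt e$. By \eqref{eq:renyi} and Scheff\'e's lemma, the convergence holds in $\ell^1$ over types. The volumes in \eqref{eq:forest} are bounded by $e^L$, so $W_m(z)\to W(z)$ for all $z\ge0$.

For complex $z$ we have $|W_m(z)|\le W_m(|z_1|,\dots,|z_K|)$. Hence the polynomials $W_m$ are locally uniformly bounded on $\mathbb C^K$. By Montel's theorem, every subsequence has a further subsequence that converges to an entire function. That function agrees with $W$ on the nonnegative orthant, and hence everywhere. This proves Step 2. Together with Step 1, it gives $\Phi_m(t)\to\Phi(t)$.

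\smallskip\noindent\emph{Step 3: the Bessel formula and the upper bound.}
The function $\Phi$ is continuous because $W$ and $z(t)$ are, and only finitely many $z_k(t)$ are involved on a bounded interval. For $t\le1$ we have $g_t(k)=\binom k2+t$ for all $k\ge1$, so $z(t)=(-t,0,0,\dots)$. The set $D_1(\mathbf s)$ is the standard simplex, of volume $1/j!$. Therefore
\[
\Phi(t)=\sum_{j\ge0}\frac{(-t/2)^j}{(j!)^2}=J_0(\sqrt{2t})\qquad(0\le t\le1).
\]
The set $\{(y,t):t\ge0,\ y\in B_t\}$ is convex. By the Brunn--Minkowski inequality each $\Phi_m$ is log-concave, and so is the limit $\Phi$. Since $\Phi(0)=1$ and $\Phi'(0)=-\frac12$, the function $\Phi$ is decreasing and $\Phi(t)\le e^{-t/2}$.

\smallskip\noindent\emph{Step 4: positivity.}
Fix an integer $r>\max\{2,2t\}$. The point $(0,r/2,\dots,r/2)$ lies in $P_r$, and its two smallest coordinates differ by more than $t$. So $\Phi_r(t)>0$.

Let $m\ge r+3$, and let $I\subseteq[m]$ have size $r$. Write $\mathbf 1$ for an all-ones vector. Consider the points $y$ given by
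\[
y|_I=y'+\frac\varepsilon r\mathbf 1,\qquad y|_{[m]\setminus I}=y''+\Big(r-\frac\varepsilon{m-r}\Big)\mathbf 1,
\]
where $y'\in P_r$, $y''\in P_{m-r}$ and $0\le\varepsilon\le1$. They lie in $P_m$: on each segment $[e_i,e_j]$ with $i\in I$ and $j\notin I$, choose the point whose $i$th coordinate is $\varepsilon/(r(m-r))$.

The coordinates in $I$ are at most $r-\frac23$ and the others are at least $r-\frac13$. So different sets $I$ give disjoint sets of points, and the two smallest coordinates of $y$ differ by the same amount as those of $y'$. Integrating over $y'$, $y''$ and $\varepsilon$ gives
\[
\Phi_m(t)\ge\binom mr\frac{r^{r-2}(m-r)^{m-r-2}}{m^{m-2}}\,\Phi_r(t).
\]
Letting $m\to\infty$, we conclude that $\Phi(t)\ge w(r)\Phi_r(t)>0$. \qed

\end{document}
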